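# On the iteration counts of optimally scaled Bramble–Pasciak-type preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greif, Liesen and Ramme (2026) compared three Bramble–Pasciak-type preconditioners for saddle point systems, called BP, BP⁺ and BP⁻. They found BP⁺ comparable to block-diagonal preconditioning and proposed BP⁻ as an attractive alternative to BP. We determine how far these methods can be improved by rescaling their blocks, among all scalings for which the associated inner product exists. Suppose that after preconditioning the augmented leading block has eigenvalues in $[1,K]$, the Schur complement in $[1,\Delta]$, and the stabilization block in $[0,1]$, where $K\ge8$ and $\Delta\ge4$. Then the best worst-case number of steps per digit has order $\sqrt K$ for BP⁺, $\sqrt K\log\Delta$ for BP, and $(K\min\{\Delta,\sqrt K\})^{1/2}$ for both BP⁻ and block-diagonal preconditioning. One explicit problem gives the lower bounds for all methods and scalings at once. Thus BP⁻ can need order $K^{3/4}$ steps, however it is scaled, where BP⁺ needs order $K^{1/2}$. For a zero (2,2)-block we also compare the methods on each individual problem, in terms of their extreme eigenvalues. In this measure, after optimal scaling and up to absolute constants, BP⁺ is never worse than the other methods, and BP⁻ is equivalent to block-diagonal preconditioning.

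## 1 Introduction

Our subject is the iterative solution of

$$
\mathcal S\begin{bmatrix}x\\y\end{bmatrix}=f,\qquad 
\mathcal S=\begin{bmatrix}A&B^T\\B&-C\end{bmatrix},\tag{1.1}
$$

where $A\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{m\times m}$ are symmetric, $A\succ0$, $C\succeq0$, and $B$ has rank $m<n$. We write $S=C+BA^{-1}B^T$ and assume that two symmetric preconditioning blocks $A_0,S_0\succ0$ are given.

Bramble and Pasciak [2] showed that a block triangular preconditioner can make (1.1) positive definite in a nonstandard inner product, provided that $A_0\prec A$. Stoll and Wathen [17] removed this restriction by a change of signs, at the price of an indefinite preconditioned matrix. Greif, Liesen and Ramme [7] study both methods and a third one within the family

$$
\mathcal P_{\alpha,\beta}=\begin{bmatrix}A_0&0\\\alpha B&\beta S_0\end{bmatrix},\qquad
\mathcal H_{\alpha,\beta}=\begin{bmatrix}\beta^{-1}(A_0-\alpha A)&0\\0&S_0\end{bmatrix},\qquad\beta\ne0;\tag{1.2}
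$$

see also [9]. The matrix $\mathcal S_{\alpha,\beta}=\mathcal P_{\alpha,\beta}^{-1}\mathcal S$ is $\mathcal H_{\alpha,\beta}$-selfadjoint. We call $(\alpha,\beta)$ *admissible* if $\mathcal H_{\alpha,\beta}\succ0$, so that MINRES can be run in this inner product. The pairs $(1,-1)$, $(-1,1)$, $(1,1)$ and $(0,1)$ give BP, BP⁺, BP⁻ and block-diagonal preconditioning. Up to a scalar factor, every admissible pair gives one of these four methods with rescaled $A_0$ and $S_0$.

From eigenvalue bounds and experiments with Stokes problems, the authors of [7] conclude that BP⁺ behaves much like block-diagonal preconditioning. They highlight BP⁻, in particular for its flexibility when $A$ is ill conditioned. This leaves open whether sharper bounds or better scalings would change the comparison.

The purpose of this paper is to answer this question up to absolute constants. We first consider all problems with

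$$
A_0\preceq A+B^TS_0^{-1}B\preceq KA_0,\qquad C\preceq S_0\preceq S\preceq\Delta S_0.\tag{1.3}
$$

The first condition measures $A_0$ against the augmented leading block, and $S_0\preceq S$ is an inf-sup condition. If $C=0$, then (1.3) holds for some $K$ and $\Delta$ after rescaling. Table 1 gives our first result. Its upper bounds hold with explicit scalings that depend only on $K$ and $\Delta$ (Theorem 3.2). Its lower bounds hold on a single problem for all admissible scalings (Theorem 4.2).

| Type | Admissible parameters | Optimal order of steps per digit |
|---|---|---|
| BP⁺ | $\beta>0,\ \alpha<0$ | $\sqrt K$ |
| BP | $\beta<0,\ \alpha A\succ A_0$ | $\sqrt K\,\log\Delta$ |
| BP⁻ | $\beta>0,\ \alpha>0,\ \alpha A\prec A_0$ | $\sqrt{K\min\{\Delta,\sqrt K\}}$ |
| block-diagonal | $\beta>0,\ \alpha=0$ | $\sqrt{K\min\{\Delta,\sqrt K\}}$ |

*Table 1: Worst-case behavior under (1.3) with optimal scaling, for $K\ge8$ and $\Delta\ge4$.*

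Our second result, Theorem 3.3, concerns each individual problem with $C=0$. It identifies one condition number that limits all estimates based on extreme eigenvalues, for all four methods and all admissible scalings. BP⁺ attains this limit up to a constant.

Eigenvalue bounds for block-diagonal and block triangular preconditioners are given in, e.g., [7, 10, 13, 20], and augmented leading blocks are used in [5, 8]. The closest earlier result we know is due to Wathen, Fischer and Silvester [18]. They showed that the unequal eigenvalue intervals of discrete Stokes problems lead to a MINRES estimate of order $h^{-3/2}$, which is our exponent $3/4$ with $K\sim h^{-2}$. Their estimate concerns an inclusion set and a fixed scaling. Table 1 shows that rescaling removes the loss when $\Delta$ is bounded, and that for $\Delta\ge\sqrt K$ there are problems on which no scaling does.

If one diagonal block is inverted exactly, block-diagonal preconditioning is known to lose about a factor of two in several settings [4, 16]. Larger losses with exact Schur complements are reported in [15], but they require a nonzero (2,2)-block. The lower bounds of Salim, Condat, Kovalev and Richtárik [14] involve separate condition numbers of $A$ and $B$. They apply to all methods alike and so do not distinguish between preconditioners. We are not aware of an earlier separation of the methods (1.2) by an unbounded factor that persists under rescaling, nor of a result like Theorem 3.3.

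Section 2 relates iteration counts to polynomial approximation. Section 3 treats a special case and then proves the general spectral results. Section 4 contains the examples that give the lower bounds, and Section 5 concludes. The polynomial estimates are proved in Appendix A.

## 2 Iteration counts and polynomial approximation

For a finite union $E$ of nondegenerate compact real intervals, let $g_E$ be the Green function of $\mathbb C\setminus E$ with pole at infinity, extended by zero on $E$. It is continuous, nonnegative and subharmonic on $\mathbb C$, and harmonic off $E$. It decreases when $E$ is enlarged. Our lower bounds rest on the classical Bernstein–Walsh inequality [12, Chapter 5].

**Theorem 2.1.** *If $p$ is a polynomial of degree at most $k$, then $|p(z)|\le e^{kg_E(z)}\max_E|p|$ for all $z\in\mathbb C$.*

For a compact set $E\subset\mathbb R\setminus\{0\}$, let $\nu(E,\varepsilon)$ be the least degree of a real polynomial with $p(0)=1$ and $\max_E|p|\le\varepsilon$. This number does not change when $E$ is scaled. For unions of intervals, Theorem 2.1 gives

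$$
\nu(E,\varepsilon)\ge\log(1/\varepsilon)/g_E(0).\tag{2.1}
$$

Let $\Lambda_{\alpha,\beta}$ be the spectrum of $\mathcal S_{\alpha,\beta}$, and put $\nu_{\alpha,\beta}(\varepsilon)=\nu(\Lambda_{\alpha,\beta},\varepsilon)$ whenever this spectrum is real. For admissible parameters the spectrum is real, and for type BP it is positive [7, Section 2].

The min-max bound for a selfadjoint matrix is attained at each step by some right-hand side [6]. Hence, for admissible parameters, $\nu_{\alpha,\beta}(\varepsilon)$ is *exactly* the worst-case number of MINRES steps needed to reduce the $\mathcal H_{\alpha,\beta}$-norm of the preconditioned residual by $\varepsilon$ in exact arithmetic. For BP the same holds for CG and its energy norm.

From now on $0<\varepsilon\le1/4$ and $L=\log(1/(2\varepsilon))$. The symbol $\lesssim$ hides an absolute constant. For $0<b\le a$ and $0<c\le d$ we define

$$
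\Gamma([c,d])=\frac dc,\qquad \Gamma([-a,-b]\cup[c,d])=\frac{ad}{bc}.
$$

We write $\Gamma_{\alpha,\beta}$ for the value of $\Gamma$ on the smallest set of either form that contains $\Lambda_{\alpha,\beta}$.

**Lemma 2.2.**

(i) *If $E$ has one of these two forms and $\Gamma(E)\ge4$, then $\nu(E,\rho)\ge\frac14\sqrt{\Gamma(E)}\log(1/\rho)$ for $0<\rho<1$.*

(ii) *If $1\le r\le d$, then $\nu([-r,-1]\cup[1,d],\varepsilon)\lesssim\sqrt{rd}\,L$.*

(iii) *If $0<\eta\le1/2$ and $d\ge1$, then $\nu([\eta/2,\eta]\cup[1,d],\varepsilon)\lesssim\sqrt d\,\log(2/\eta)\,L$.*

Estimates of these types are classical; compare [18] for (i) and (ii), and [1] for (iii). We prove the uniform versions stated here in Appendix A.

A congruence with $\operatorname{diag}(A_0^{-1/2},S_0^{-1/2})$ preserves spectra, admissibility and (1.3). In all proofs we therefore take $A_0=I$ and $S_0=I$, and we write

$$
G=B^TB,\qquad\Sigma(\mu)=B(A+\mu I)^{-1}B^T.
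$$

**Lemma 2.3.** *Let $C=0$ and $Q(\lambda)=\lambda^2I-\lambda\big(A-\frac\alpha\beta G\big)-\frac1\beta G$. Then $\det(\lambda I-\mathcal S_{\alpha,\beta})=\lambda^{m-n}\det Q(\lambda)$.*

*If $\beta=1$, then $\mathcal S_{\alpha,1}$ has the same eigenvalues as*

$$
\mathcal M=\begin{bmatrix}A-\alpha G&B^T\\B&0\end{bmatrix}.
$$

*Of these, $m$ are negative, with extremes $-a\le-b$, and $n$ are positive, with extremes $c\le d$. For $\lambda,\mu>0$ we have*

$$
\begin{aligned}
c\ge\lambda&\iff A+(\lambda^{-1}-\alpha)G\succeq\lambda I,&\qquad b\ge\mu&\iff(1+\alpha\mu)\Sigma(\mu)\succeq\mu I,\\
d\le\lambda&\iff A+(\lambda^{-1}-\alpha)G\preceq\lambda I,& a\le\mu&\iff(1+\alpha\mu)\Sigma(\mu)\preceq\mu I.
\end{aligned}\tag{2.2}
$$

*Moreover, $\|B\|^2\le ad$.*

*Proof.* The determinant formula follows by eliminating the (2,2)-block of $\lambda\mathcal P_{\alpha,\beta}-\mathcal S$. For $\beta=1$, the same elimination in $\lambda I-\mathcal M$ gives the same polynomial. Since $\mathcal M=X^T\mathcal SX$ with $X=\begin{bmatrix}I&0\\-\alpha B/2&I\end{bmatrix}$, the inertia is that of $\mathcal S$.

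The matrix $\mathcal M-\lambda I$ is congruent to $\operatorname{diag}(A+(\lambda^{-1}-\alpha)G-\lambda I,\,-\lambda I)$. This gives the left column of (2.2).

Likewise, $\mathcal M+\mu I$ is congruent to $\operatorname{diag}(A+\mu I-(\mu^{-1}+\alpha)G,\,\mu I)$. The first block is in turn congruent to $\operatorname{diag}(I_{n-m},\,I_m-(\mu^{-1}+\alpha)\Sigma(\mu))$. This gives the right column.

Finally, compress $\mathcal M$ to a leading pair of singular vectors of $B$. The resulting matrix of order two has determinant $-\|B\|^2$ and eigenvalues in $[-a,d]$. ∎

For $C=0$, BP⁺ thus has the spectrum of block-diagonal preconditioning applied to an augmented system, while BP⁻ corresponds to an augmentation with the opposite sign.

## 3 Spectral analysis under rescaling

### 3.1 A special case with blocks of order two

Let $C=0$. By the *block* $(\xi,\sigma)$ with $\xi,\sigma>0$ we mean the scalar data $A=\xi$ and $B=\sqrt\sigma$. Its two preconditioned eigenvalues are the roots of

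$$
q(\lambda)=\lambda^2-\lambda\Big(\xi-\frac\alpha\beta\sigma\Big)-\frac\sigma\beta.\tag{3.1}
$$

By the block $(\xi,0)$ we mean one unconstrained variable with $A=\xi$. Its only eigenvalue is $\xi$, for all $\alpha$ and $\beta$.

**Lemma 3.1.** *Let $\xi,\sigma>0$.*

(i) *If $\beta>0$, then $q$ has one positive root and one negative root $-\mu(\xi,\sigma)$. If also $\alpha\ge0$, $r\ge1$ and $0<\xi'\le r\xi$, then $\mu(\xi',r^2\sigma)\ge r\mu(\xi,\sigma)$.*

(ii) *Let $\beta<0<\alpha$, put $\tau=1/\alpha$ and $u=-\alpha/\beta$, and suppose that $\tau<\xi$. Then the roots satisfy $0<\lambda_1<\tau<\lambda_2$, and*

$$
\lambda_1+\lambda_2=\xi+u\sigma,\qquad\frac\tau{\lambda_1}-1=\frac{\xi-\lambda_1}{u\sigma}.
$$

*Proof.* (i) The product of the roots is negative, and $\mu=\mu(\xi,\sigma)$ is the only positive solution of

$$
\beta\mu(\mu+\xi)=(1+\alpha\mu)\sigma.\tag{3.2}
$$

For $\alpha\ge0$ we obtain

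$$
\beta\,r\mu\,(r\mu+\xi')\le r^2(1+\alpha\mu)\sigma\le(1+\alpha r\mu)\,r^2\sigma.
$$

Hence $r\mu$ does not exceed the positive solution for $(\xi',r^2\sigma)$.

(ii) Here $q(\lambda)=\lambda(\lambda-\xi)+u\sigma(\tau-\lambda)$, so $q(0)>0>q(\tau)$. The identities follow. ∎

This special case explains Table 1. For $\alpha<0$, equation (3.2) forces $\mu<1/|\alpha|$, so BP⁺ can keep its negative eigenvalues together. For $\alpha\ge0$ they spread at least like $\sqrt\sigma$ at fixed $\xi$, whatever the scaling. For BP, admissibility forces some eigenvalues to lie below $\lambda_{\min}(A)$.

### 3.2 General eigenvalue bounds

**Theorem 3.2.** *Assume (1.3) with $K,\Delta\ge1$. The following parameters are admissible and give the stated bounds.*

(i) *For $(\alpha,\beta)=(-1,1)$,*

$$
\Lambda_{\alpha,\beta}\subset[-1,-\tfrac14]\cup[1,2K],\qquad\nu_{\alpha,\beta}(\varepsilon)\lesssim\sqrt K\,L.
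$$

(ii) *For $0\le\alpha\le1/(2K)$, $\beta=1$ and $r=\min\{\Delta,\sqrt K\}$,*

$$
\Lambda_{\alpha,\beta}\subset[-3r,-\tfrac14]\cup[\tfrac14,K],\qquad\nu_{\alpha,\beta}(\varepsilon)\lesssim\sqrt{Kr}\,L.
$$

(iii) *For $\alpha=-\beta=1/\tau$ with $\tau=1/(2+2\Delta)$,*

$$
\Lambda_{\alpha,\beta}\subset[\tfrac\tau2,\tau]\cup[\tfrac12,K],\qquad\nu_{\alpha,\beta}(\varepsilon)\lesssim\sqrt K\log(2+2\Delta)\,L.
$$

*Proof.* From $\Sigma(0)\preceq\Delta I$ we get $G\preceq\Delta A$. Hence $(1+\Delta)^{-1}I\preceq A\preceq KI$, which gives admissibility in all three cases. The step counts follow from the inclusions by Lemma 2.2 (ii) and (iii), after scaling the sets.

An eigenpair is real and satisfies

$$
(A-\lambda I)x+B^Ty=0,\qquad(1-\alpha\lambda)Bx=(C+\beta\lambda I)y.\tag{3.3}
$$

For a unit vector $x$ put $\xi=x^TAx$ and $\sigma=\|Bx\|^2$, so that $1\le\xi+\sigma\le K$.

We treat (i) and (ii) together and begin with $\lambda>0$. Then $x\ne0$. Normalizing $x$ and eliminating $y$ gives

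$$
\lambda=\xi+(1-\alpha\lambda)\,x^TB^T(C+\lambda I)^{-1}Bx.
$$

In case (i), $0\preceq C\preceq I$ yields $\xi+\sigma\le\lambda\le\xi+(1+1/\lambda)\sigma$. Thus $1\le\lambda\le2K$. In case (ii), $\lambda>K$ would imply $\lambda\le\xi+\sigma\le K$, a contradiction. If $\lambda\le1$, then $\lambda\ge\xi+\sigma/4\ge1/4$.

Now let $\lambda=-\mu<0$. Then $y\ne0$. Normalizing $y$ and eliminating $x$ gives

$$
\mu=\gamma+(1+\alpha\mu)\,y^T\Sigma(\mu)y,\qquad\gamma=y^TCy\in[0,1].\tag{3.4}
$$

We have $A+\mu I\preceq(1+\mu)(A+G)$ and $I+\Sigma(0)\succeq2I-C$. Therefore

$$
(1+\mu)\Sigma(\mu)\succeq B(A+G)^{-1}B^T=I-(I+\Sigma(0))^{-1}\succeq I-(2I-C)^{-1}\succeq\tfrac12(I-C).\tag{3.5}
$$

If $\mu<1/4$, then (3.4) and (3.5) give $\mu\ge\gamma+\frac3{10}(1-\gamma)\ge\frac3{10}$, a contradiction.

In case (i), $\mu>1$ is impossible because (3.4) would give $\mu\le\gamma$. In case (ii), $\Sigma(\mu)\preceq(K/\mu)I$ gives $\mu\le\frac32+K/\mu$, and hence $\mu\le3\sqrt K$. It follows that $\alpha\mu\le\frac32$, and (3.4) gives $\mu\le\frac52y^TSy\le3\Delta$.

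For (iii), all eigenvalues are positive and $A\succeq2\tau I$. If $\lambda<\tau$, then $y\ne0$. With $\|y\|=1$, (3.3) yields

$$
\lambda=\tau\,y^TCy+(\tau-\lambda)\,y^T\Sigma(-\lambda)y\ge(\tau-\lambda)\,y^TSy\ge\tau-\lambda,
$$

so $\lambda\ge\tau/2$. If $\lambda>\tau$, then $y=(\lambda-\tau)(\lambda I-\tau C)^{-1}Bx$. With $\|x\|=1$ we obtain

$$
\xi+(1-\tau/\lambda)\sigma\le\lambda\le\xi+\sigma\le K.
$$

In particular $\lambda\ge\xi\ge2\tau$, and then $\lambda\ge(\xi+\sigma)/2\ge1/2$. ∎

### 3.3 Comparison on a fixed problem

Let $C=0$, and let $\kappa$ denote the ratio of the extreme eigenvalues. Define

$$
K_*=\min\big\{\kappa\big(A_0^{-1}(A+wB^TS_0^{-1}B)\big):\ w>0,\ S_0\preceq wS\big\}.
$$

The minimum exists because $\ker B\ne\{0\}$, so that the ratio tends to infinity with $w$. It is the smallest $K$ for which a rescaling of $A_0$ and $S_0$ achieves (1.3) with some $\Delta$.

Let $\Gamma_{\rm BP}$, $\Gamma_+$, $\Gamma_-$ and $\Gamma_0$ be the infima of $\Gamma_{\alpha,\beta}$ over the admissible parameters of type BP, BP⁺, BP⁻ and block-diagonal, respectively. Like $K_*$, they are invariant under rescaling of $A_0$ and $S_0$.

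**Theorem 3.3.** *For every problem (1.1) with $C=0$ and all $A_0,S_0\succ0$ the following hold.*

(i) *$K_*/8\le\Gamma_+\le8K_*$, and some scaling of BP⁺ needs $\lesssim\sqrt{K_*}\,L$ steps.*

(ii) *$\Gamma_{\rm BP}\ge K_*/2$.*

(iii) *$K_*/8\le\Gamma_0\le48K_*^{3/2}$ and $\Gamma_0/16\le\Gamma_-\le\Gamma_0$.*

*Proof.* Rescale so that (1.3) holds with $K=K_*$. Theorem 3.2 then gives the step count and the upper bounds on $\Gamma_+$ and $\Gamma_0$. Letting $\alpha\downarrow0$ gives $\Gamma_-\le\Gamma_0$. It remains to prove the lower bounds.

If $\beta>0$, we absorb $\beta$ into $S_0$ and use the notation of Lemma 2.3. By (2.2), $z^TAz\ge c\|z\|^2$ for $z\in\ker B$. We claim that, for $\mu,w>0$,

$$
\Sigma(\mu)\succeq w^{-1}I\ \text{ and }\ c\le\mu\quad\Longrightarrow\quad A+wG\succeq\tfrac c4I.\tag{3.6}
$$

Given $x$, let $v=(A+\mu I)^{-1}B^T\Sigma(\mu)^{-1}Bx$. Then $z=x-v\in\ker B$ and $v^T(A+\mu I)v\le w\|Bx\|^2$. Consequently,

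$$
c\|x\|^2\le2c\|v\|^2+2z^TAz\le2\mu\|v\|^2+4v^TAv+4x^TAx\le4x^T(A+wG)x,
$$

which proves (3.6).

*BP⁺ and block-diagonal preconditioning.* Let $\alpha\le0$ and $w=b^{-1}-\alpha$. By (2.2) we have $1+\alpha b>0$, and

$$
S\succeq\Sigma(b)\succeq bI\succeq w^{-1}I.
$$

Since $A-\alpha G\preceq dI$ and $\|B\|^2\le ad$, we have $A+wG\preceq(2ad/b)I$. If $c\ge b$, then $A+wG\succeq cI$ by (2.2). Otherwise $A+wG\succeq\frac c4I$ by (3.6) with $\mu=b$. Thus $K_*\le8\Gamma_{\alpha,1}$.

*BP⁻.* Let $\tau=1/\alpha>\|A\|$. Then $\|A\|\le d$: this follows from (2.2) if $d\le\tau$, and is trivial otherwise.

We compare with the block-diagonal method $(0,1/t)$ and denote its extremes by $a',b',c',d'$. These are characterized by (2.2) with $\alpha=0$ and $B$ replaced by $\sqrt t\,B$. With $s=\sqrt t\,\|B\|$, it follows that

$$
a'\le s,\qquad d'\le\|A\|+s.
$$

If $b\le\tau$, choose $t=1+\alpha b\in(1,2]$. Then

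$$
t\Sigma(b)\succeq bI,\qquad t\Sigma(a)\preceq(1+\alpha a)\Sigma(a)\preceq aI,\qquad A+(t/c)G\succeq cI.
$$

Hence $b'\ge b$, $a'\le a$ and $c'\ge c$. Moreover, $a'd'\le ad+s^2\le3ad$. So $\Gamma_{0,1/t}\le3\Gamma_{\alpha,1}$.

If $b>\tau$, choose $t=2\tau/b$. Since $A\prec\tau I$, we have $A+\tau I\preceq\frac{2\tau}{\tau+b}(A+bI)$. Therefore

$$
\Sigma(\tau)\succeq\frac{\tau+b}{2\tau}\cdot\frac b{1+\alpha b}\,I=\frac b2\,I=\frac\tau t\,I,
$$

and $b'\ge\tau$. Now $\|A\|<\tau\le a'\le s$, so

$$
a'd'/b'\le2s^2/\tau\le4ad/b.
$$

Since $\ker B\ne\{0\}$, we also have $c\le\|A\|<\tau$. Thus (3.6) gives $A+(t/\tau)G\succeq\frac c4I$. Because $c/4<\tau$, (2.2) yields $c'\ge c/4$. So $\Gamma_{0,1/t}\le16\Gamma_{\alpha,1}$.

*BP.* Let $\tau=1/\alpha<\lambda_{\min}(A)$ and $u=-\alpha/\beta>0$, and let $0<c\le d$ be the extreme eigenvalues. Here

$$
Q(\lambda)=\lambda(\lambda I-A)+u(\tau-\lambda)G.
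$$

This matrix is positive definite for large $\lambda$ and nonsingular for $\lambda>d$. Hence $Q(\lambda)\succeq0$ for all $\lambda\ge d$, whereas $Q(\tau)\prec0$. For a unit vector $x$, both roots of $x^TQ(\lambda)x$ are therefore real and at most $d$. Taking their sum gives $A+uG\preceq2dI$.

The function $\phi(\lambda)=u(\tau/\lambda-1)\lambda_{\min}(\Sigma(-\lambda))$ is continuous on $(0,\tau]$, tends to infinity at $0$, and vanishes at $\tau$. Thus $\phi(\lambda_0)=1$ for some $\lambda_0\in(0,\tau)$. The matrix $Q(\lambda_0)$ is singular, so $c\le\lambda_0<\tau$. From $A-\lambda_0I\succeq(1-\lambda_0/\tau)A$ we get

$$
1=\phi(\lambda_0)\le(u\tau/c)\,\lambda_{\min}(S).
$$

Hence $w=u\tau/c$ is feasible in the definition of $K_*$. Since $\tau I\preceq A+wG\preceq(2\tau d/c)I$, we conclude that $K_*\le2d/c$. ∎

**Remark 3.4.** Theorems 3.2 and 3.3 of [7] enclose the spectrum in a positive interval, or in one negative and one positive interval. If $C=0$, every such set $E$ has $\Gamma(E)\ge K_*/128$, for every admissible method and scaling. For $K_*\ge512$, Lemma 2.2 (i) gives

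$$
\nu(E,\varepsilon)\ge\tfrac1{46}\sqrt{K_*}\log(1/\varepsilon).
$$

No sharpening of bounds of this form can therefore improve on the estimate for scaled BP⁺ by more than a constant factor, on any such problem. This statement concerns inclusion sets. It does not exclude faster convergence due to clustering inside them.

## 4 Examples

We now prove lower bounds for the iteration counts themselves. The difficulty is that one finite problem must be hard for all parameters. It is overcome by observing that the coefficients of (3.1) are affine in $(\xi,\sigma)$, whatever $\alpha$ and $\beta$ are.

A *segment* is a family of blocks $(\xi,\sigma)$ that depends affinely on $t\in[-1,1]$, with $\xi>0$ and either $\sigma>0$ or $\sigma\equiv0$. Its *$N$-grid* consists of the blocks at $t=\cos(j\pi/N)$, $j=0,\dots,N$. The next lemma adapts the grid argument of Ehlich and Zeller [3].

**Lemma 4.1.** *Consider a direct sum of blocks that contains the $N$-grids of certain segments. Let $(\alpha,\beta)$ be such that $\Lambda_{\alpha,\beta}$ and the eigenvalues of all blocks on these segments are real. If $E$ is a compact set of eigenvalues of blocks on these segments, then*

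$$
\nu_{\alpha,\beta}(\varepsilon)\ge\min\{N/7,\ \nu(E,2\varepsilon)\}.
$$

*Proof.* Let $p$ be real of degree $k\le N/7$, with $|p|\le\varepsilon$ on $\Lambda_{\alpha,\beta}$. On one segment consider $F=p(\lambda_1)^2+p(\lambda_2)^2$, or $F=p(\xi)^2$ if $\sigma\equiv0$.

By symmetry, $F$ is a polynomial of total degree at most $2k$ in the coefficients of (3.1). It is therefore a nonnegative trigonometric polynomial of degree at most $2k$ in $\theta=\arccos t$.

Every $\theta\in[0,\pi]$ is within $\pi/(2N)$ of a grid point, where $F\le2\varepsilon^2$. Bernstein's inequality $|F'|\le2k\max F$ gives

$$
\max F\le2\varepsilon^2+\tfrac\pi7\max F.
$$

Thus $\max F\le4\varepsilon^2$, and $|p|\le2\varepsilon$ on $E$. ∎

We need three standard facts about Green functions [12]. For an interval $J=[c,d]$,

$$
g_J(x)=2\operatorname{artanh}\sqrt{\frac{c-x}{d-x}}\quad(x<c),\qquad g_J(z)\ge\log\frac{4\operatorname{dist}(z,J)}{d-c}.\tag{4.1}
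$$

If $c>R$, the maximum of $g_J$ on $|z|=R$ is attained at $-R$. The last two facts follow by writing $g_J$ as the logarithmic potential of the equilibrium measure minus $\log((d-c)/4)$.

If instead $J\subset\{|z|<R\}$ and $F$ is a finite union of intervals, then

$$
g_{J\cup F}(z)\le g_J(z)\,\frac{\max_{|\zeta|=R}g_F(\zeta)}{\min_{|\zeta|=R}g_J(\zeta)}\qquad(|z|\le R).\tag{4.2}
$$

Indeed, (4.2) holds on $J$ and on the circle. In between, its left side is subharmonic and its right side is harmonic. We also use $\operatorname{artanh}t\le\frac54t$ for $0\le t\le1/\sqrt2$.

**Theorem 4.2.** *Let $K\ge8$, $\Delta\ge4$ and $0<\varepsilon\le1/4$. There is a problem with $C=0$, $A_0=I$ and $S_0=I$ that satisfies (1.3) and has all of the following properties.*

(i) *For all $\beta>0$ and $\alpha<0$: $\ \nu_{\alpha,\beta}(\varepsilon)\ge\frac14\sqrt K\,L$.*

(ii) *For all $\beta>0$ and $\alpha\ge0$, admissible or not: $\ \nu_{\alpha,\beta}(\varepsilon)\ge\frac15\sqrt{K\min\{\Delta,\sqrt K\}}\,L$.*

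(iii) *For all admissible pairs with $\beta<0$: $\ \nu_{\alpha,\beta}(\varepsilon)\ge\frac1{20}\sqrt K\,\log(\Delta)\,L$.*

*Its order $n+m$ is at most an absolute constant times the largest of these three bounds.*

*Proof.* Let $N$ be the smallest integer such that $N/7$ is at least each of the three bounds, and put $r=\min\{\Delta,\sqrt{K/2}\}$. Take the direct sum of the $N$-grids of the following segments.

| Segment | From | To |
|---|---|---|
| I | $(1,0)$ | $(K,0)$ |
| II | $(1,1)$ | $(r,r^2)$ |
| III | $(1/\Delta,1)$ | $(1,1)$ |
| IV | $(1,1)$ | $(K/2,K/2)$ |

Then $n=4(N+1)$ and $m=3(N+1)$. All blocks satisfy $1\le\xi+\sigma\le K$, and those with $\sigma>0$ satisfy $1\le\sigma/\xi\le\Delta$. This is (1.3).

By Lemma 3.1, the eigenvalues along the segments are real in all three cases. By Lemma 4.1, it suffices to bound $\nu(E,2\varepsilon)$ for a suitable set $E$ of these eigenvalues. Segment I always contributes $[1,K]$.

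(i) Take $E=[1,K]$ and apply Lemma 2.2 (i).

(ii) By continuity and Lemma 3.1 (i), segment II contributes an interval $[-r\mu,-\mu]$ with $\mu>0$. Its union $E$ with $[1,K]$ has

$$
\Gamma(E)=Kr\ge K\min\{\Delta,\sqrt K\}/\sqrt2.
$$

The claim follows from Lemma 2.2 (i).

(iii) Put $\tau=1/\alpha$ and $u=-\alpha/\beta$. Admissibility gives $0<\tau<1/\Delta\le1/4$.

By Lemma 3.1 (ii), the quantity $\tau/\lambda_1-1$ is at most $1/(4u)$ at one end of segment III and at least $3/(4u)$ at the other. Hence this segment contributes the interval

$$
J=[j_1,j_2]=\Big[\frac{4u\tau}{4u+3},\ \frac{4u\tau}{4u+1}\Big]\subset(0,1/\Delta).
$$

From (4.1),

$$
g_J(0)\le\log\frac{4j_2}{j_2-j_1}=\log(8u+6),\qquad\min_{|\zeta|=1/2}g_J(\zeta)\ge\log\Delta.\tag{4.3}
$$

Let $\gamma=\max_{|z|=1/2}g_{[1,K]}(z)$. Then $\gamma=2\operatorname{artanh}\sqrt{3/(2K+1)}\le3.1/\sqrt K$. We claim that the segments contribute a union of intervals $F$ with

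$$
\max_{|z|=1/2}g_F(z)\le\frac{6.3\,\gamma}{\log(8u+6)}.\tag{4.4}
$$

For $u\le32$ take $F=[1,K]$, and note that $\log262<6.3$.

For $u>32$ we use segment IV. Its larger eigenvalue is at most $1+u\le uK/4$ at one end and at least $(1+u)K/2-1\ge uK/2$ at the other. So it contributes $J'=[uK/4,uK/2]$. On the circle $|\zeta|=uK/8$, (4.1) gives

$$
g_{J'}(\zeta)\le\log(4+\sqrt{15})<2.1,\qquad g_{[1,K]}(\zeta)\ge\log(u/2-4)\ge\tfrac13\log(8u+6).
$$

Applying (4.2) to $[1,K]$ and $J'$ proves (4.4) for $F=[1,K]\cup J'$.

Finally, (4.2) with $R=1/2$, together with (4.3) and (4.4), yields

$$
g_{J\cup F}(0)\le\frac{6.3\,\gamma}{\log\Delta}\le\frac{20}{\sqrt K\log\Delta}.
$$

The claim follows from (2.1). ∎

Theorems 3.2 and 4.2 together prove Table 1. For $\Delta\ge\sqrt K$ the example has $K_*\le K$ and $\Gamma_0,\Gamma_-\ge K^{3/2}/\sqrt2$. Thus the exponent $3/2$ in Theorem 3.3 (iii) is sharp as well.

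**Remark 4.3.** Up to a factor $\sqrt{n+m}$ in the tolerance, the lower bounds also hold in the Euclidean norm, for one fixed right-hand side and every Krylov subspace method. Take two copies of each block of order two. Let $f$ equal $e_1$ on the first copy, $e_2$ on the second, and $1$ on each block of order one.

With zero initial guess, the residual after $k$ left or right preconditioned steps is $p(\mathcal S\mathcal P_{\alpha,\beta}^{-1})f$, where $\deg p\le k$ and $p(0)=1$. Its squared norm is the sum of the squared Frobenius norms of $p$ applied to the original blocks. This sum is at least $\max_{\Lambda_{\alpha,\beta}}|p|^2$, while $\|f\|^2\le n+m$. A relative residual of $\varepsilon/\sqrt{n+m}$ therefore requires at least $\nu_{\alpha,\beta}(\varepsilon)$ steps.

**Remark 4.4.** Admissibility cannot be dropped from Theorem 4.2 (iii). Assume (1.3) with $C=0$, and take $(\alpha,\beta)=(4,-4)$. For a unit vector $x\in\mathbb C^n$ with $Q(\lambda)x=0$ we get $\lambda^2-\lambda(\xi+\sigma)+\sigma/4=0$, where $\xi=x^HAx$ and $\sigma=\|Bx\|^2$. Since $\xi+\sigma\ge1$, all eigenvalues are real and lie in $(0,K]$.

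If $\lambda<1/4$, then $y=Bx\ne0$ and $4\lambda y=B(A+G-\lambda I)^{-1}B^Ty$. Now (3.5) gives $\lambda\ge1/8$. The spectrum thus lies in $[1/8,K]$ for every $\Delta$, but $\mathcal H_{4,-4}$ need not be definite. Other inner products for block preconditioners are studied in [11].

The separation also occurs for a standard differential operator.

**Example 4.5.** Consider the mixed problem $\operatorname{curl}\operatorname{curl}\mathbf u+\delta\mathbf u+\nabla p=\mathbf f$, $\operatorname{div}\mathbf u=0$ in two dimensions, with $0<\delta\le1$. Restrict it to the first Fourier mode in one variable. In the other variable use a staggered periodic grid with $2N$ points and mesh size $h\le1$. With the cyclic shift $Z$, this gives

$$
D=h^{-1}(Z-I),\qquad B=[\,D^T\ \ I\,],\qquad R=[\,I\ \ {-D}\,],\qquad A=R^TR+\delta I,\qquad C=0.
$$

We take the lumped mass matrices $A_0=I$ and $S_0=I$.

We have $RB^T=0$. Both $BB^T$ and $RR^T$ have the eigenvalues

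$$
\omega_j=1+2h^{-2}(1-\cos(j\pi/N)),\qquad j=0,\dots,2N-1,
$$

which range from $1$ to $\omega=1+4h^{-2}$. In bases of singular vectors the problem is the direct sum of the blocks $(\delta+\omega_j,0)$ and $(\delta,\omega_j)$. These form the $N$-grids of two segments, with repetitions.

Condition (1.3) holds with $K=1+\omega$ and $\Delta=\omega/\delta$. By Theorem 3.2 (i), unscaled BP⁺ needs $\lesssim h^{-1}L$ steps, uniformly in $\delta$ and $N$. For comparison, the inclusion set of [7, Theorem 3.3 (ii)] has $\Gamma$ of order $h^{-6}/\delta$ here, whereas ours has $\Gamma=8K$.

For $\alpha\ge0$ and $\beta>0$, Lemma 3.1 (i) shows that the two segments contribute a set $E$ with

$$
\Gamma(E)\ge\sqrt\omega\cdot\frac{\delta+\omega}{\delta+1}\ge4h^{-3}.
$$

If the domain is long enough that $N\ge4h^{-3/2}L$, then Lemmas 4.1 and 2.2 (i) give

$$
\nu_{\alpha,\beta}(\varepsilon)\ge\tfrac12h^{-3/2}L
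$$

for every scaling of BP⁻ and of the block-diagonal preconditioner.

## 5 Concluding remarks

Under (1.3) and with optimal admissible scaling, the four methods differ in how their worst-case iteration counts react to a poor Schur complement approximation. BP⁺ is unaffected, and BP loses a factor $\log\Delta$. BP⁻ and block-diagonal preconditioning lose a factor $\sqrt\Delta$, which saturates at $K^{1/4}$. For $C=0$, and in terms of extreme eigenvalues, BP⁺ is optimal up to a constant on every problem, while BP⁻ gains at most a constant over block-diagonal preconditioning.

These findings are consistent with the experiments in [7]. There $S_0$ is spectrally equivalent to $S$. For bounded $\Delta$ all orders in Table 1 agree, and the constant factors, which we have not optimized, decide the comparison. Our results show that the ranking observed there does not extend to large $\Delta$.

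Finding a good scaling of BP⁺ requires estimates of the lower constants in (1.3). Underestimating them by fixed factors changes $K$ only by a fixed factor, and no estimate can destroy the inner product. We have not treated stabilization blocks that violate $C\preceq S_0$, or the effects of rounding errors.

## Appendix A: Proof of Lemma 2.2

(i) By (2.1) it suffices to show $g_E(0)\le4/\sqrt\Gamma$, where $\Gamma=\Gamma(E)$. An interval not containing zero, with endpoint ratio $\kappa\ge2$, has

$$
g(0)=2\operatorname{artanh}\kappa^{-1/2}\le\tfrac52\kappa^{-1/2}.
$$

This settles the case of one interval. It also settles the case in which one of $a/b$ and $d/c$ is less than $2$, since the other ratio then exceeds $\Gamma/2\ge2$.

Let both ratios be at least $2$. After a reflection we may assume $c\le b$. By the classical formula for two intervals (see, e.g., [19]), there is $x_0\in(-b,c)$ such that

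$$
g_E(0)=\int_0^c\frac{(s-x_0)\,ds}{\sqrt{(s+a)(s+b)(c-s)(d-s)}}.
$$

On $[0,c]$ we have $s-x_0\le s+b$ and $(s+b)/(s+a)\le2b/a$. Therefore

$$
g_E(0)\le\sqrt{2b/a}\cdot2\operatorname{artanh}\sqrt{c/d}\le4/\sqrt\Gamma.
$$

(ii) Let $T_k$ be the Chebyshev polynomial of degree $k$. Put $\ell(x)=(3d+r-2x)/(3d-r)$, so that $1<\ell(0)\le2$. Let $k$ be minimal with $T_k(\ell(0))\ge2$. The three-term recurrence gives $T_k(\ell(0))<8$. Since $\operatorname{arcosh}\ell(0)\ge2\sqrt{r/(3d)}$, we have $k\le3\sqrt{d/r}$.

Set $\chi(x)=T_k(\ell(x))/T_k(\ell(0))$. Then $\chi(x)=\prod_j(1-x/x_j)$ with all $x_j>r$. Hence $\chi$ is positive, decreasing and convex on $(-\infty,r]$, and $\chi(-r)\le1/\chi(r)<8$. Moreover, $|\chi|\le1/2$ on $[r,d]$. For $\varphi=1-\chi$, concavity and $\varphi(0)=0$ now give

$$
\frac1{2r}\le\frac{\varphi(x)}x\le\frac7r\quad(0<|x|\le r),\qquad\frac12\le\varphi(x)\le\frac32\quad(r\le x\le d).\tag{A.1}
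$$

Thus $\varphi^2$ maps $[-r,-1]\cup[1,d]$ into $[1/(4r^2),49]$. On this interval the Chebyshev residual polynomial of degree $\lceil7r\log(2/\varepsilon)\rceil$ is bounded by $\varepsilon$. Its composition with $\varphi^2$ equals $1$ at zero and has degree $\lesssim\sqrt{rd}\,L$.

(iii) Use $\chi$ and $\varphi$ from (ii) with $r=1$. Put $j=\lceil\log_2(2/\eta)\rceil$ and

$$
\psi=\Big(1-\frac\varphi{7\eta}\Big)\chi^j.
$$

By (A.1), $0\le\psi\le27/28$ on $[\eta/2,\eta]$, and $|\psi|\le\eta^{-1}2^{-j}\le1/2$ on $[1,d]$. Also $\psi(0)=1$ and $\deg\psi\le3(j+1)\sqrt d$. The power $\psi^{\lceil28\log(1/\varepsilon)\rceil}$ has the required properties. ∎

## References

[1] O. Axelsson and G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, *Numer. Math.* 48 (1986), 499–523.

[2] J. H. Bramble and J. E. Pasciak, A preconditioning technique for indefinite systems resulting from mixed approximations of elliptic problems, *Math. Comp.* 50 (1988), 1–17.

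[3] H. Ehlich and K. Zeller, Schwankung von Polynomen zwischen Gitterpunkten, *Math. Z.* 86 (1964), 41–44.

[4] B. Fischer, A. Ramage, D. J. Silvester and A. J. Wathen, Minimum residual methods for augmented systems, *BIT* 38 (1998), 527–543.

[5] G. H. Golub, C. Greif and J. M. Varah, An algebraic analysis of a block diagonal preconditioner for saddle point systems, *SIAM J. Matrix Anal. Appl.* 27 (2006), 779–792.

[6] A. Greenbaum and L. Gurvits, Max-min properties of matrix factor norms, *SIAM J. Sci. Comput.* 15 (1994), 348–358.

[7] C. Greif, J. Liesen and J. Ramme, On Bramble–Pasciak-type preconditioners and their properties, arXiv:2611.34379 (2026).

[8] C. Greif and D. Schötzau, Preconditioners for saddle point linear systems with highly singular (1,1) blocks, *Electron. Trans. Numer. Anal.* 22 (2006), 114–121.

[9] P. Krzyżanowski, On block preconditioners for saddle point problems with singular or indefinite (1,1) block, *Numer. Linear Algebra Appl.* 18 (2011), 123–140.

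[10] Y. Notay, A new analysis of block preconditioners for saddle point problems, *SIAM J. Matrix Anal. Appl.* 35 (2014), 143–173.

[11] J. Pestana and A. J. Wathen, Combination preconditioning of saddle point systems for positive definiteness, *Numer. Linear Algebra Appl.* 20 (2013), 785–808.

[12] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[13] T. Rusten and R. Winther, A preconditioned iterative method for saddlepoint problems, *SIAM J. Matrix Anal. Appl.* 13 (1992), 887–904.

[14] A. Salim, L. Condat, D. Kovalev and P. Richtárik, An optimal algorithm for strongly convex minimization under affine constraints, AISTATS 2022, arXiv:2102.11079.

[15] B. S. Southworth and S. Olivier, A note on 2×2 block-diagonal preconditioning, arXiv:2001.00711 (2020).

[16] B. S. Southworth, A. A. Sivas and S. Rhebergen, On fixed-point, Krylov, and 2×2 block preconditioners for nonsymmetric problems, arXiv:1911.02664 (2019).

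[17] M. Stoll and A. Wathen, Combination preconditioning and the Bramble–Pasciak⁺ preconditioner, *SIAM J. Matrix Anal. Appl.* 30 (2008), 582–608.

[18] A. Wathen, B. Fischer and D. Silvester, The convergence rate of the minimal residual method for the Stokes problem, *Numer. Math.* 71 (1995), 121–134.

[19] H. Widom, Extremal polynomials associated with a system of curves in the complex plane, *Adv. Math.* 3 (1969), 127–232.

[20] W. Zulehner, Analysis of iterative methods for saddle point problems: a unified approach, *Math. Comp.* 71 (2002), 479–505.
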